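\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Universal Approximation Via One Input Convex Network:\\ A Recurrent Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Input convex neural networks are used in control because optimizing over their inputs is a convex problem. Chen, Shi and Zhang proved that every Lipschitz convex function on a compact domain is approximated by such a network, whose weights depend on the function and whose size grows with the accuracy. In this paper we show that one network serves all functions and all accuracies. For each dimension $d$ we construct a recurrent ReLU network with $d+15$ hidden units and fixed nonnegative weights, in which only the initial values of two units depend on the target. For every nonnegative Lipschitz convex function on the unit cube, its error after $T=2,4,8,\dots$ steps is $O((\log T/T)^{2/d})$. If the weights may depend on $T$, but still not on the target, then $d+22$ units give error $O(T^{-2/d})$. This rate is optimal among recurrent ReLU networks of bounded size, even nonconvex ones with all weights fitted to the target. We also show that at least $d$ units are needed, and that two adjustable initial values cannot be reduced to one.
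\end{abstract}

\section{Introduction}
A model predictive controller solves an optimization problem over a learned model at every sampling instant. The model must be rich enough to describe the plant, and structured enough for the problem to be solved reliably. Input convex neural networks (ICNN) \cite{amos} meet the second requirement by design: their hidden weights are nonnegative and their activations are convex and nondecreasing. Chen, Shi and Zhang \cite{chen} brought these networks into closed-loop control and introduced a recurrent version (ICRNN). Their main theorem addresses the first requirement. For each Lipschitz convex $f$ on a compact domain and each $\epsilon>0$, some ReLU network with nonnegative weights, fed with $(x,-x)$, is within $\epsilon$ of $f$.

The network in that theorem is a stored list of affine functions, one for each layer. In dimension $d$ the list has order $\epsilon^{-d/2}$ entries in the worst case, and a new list is needed when $f$ or $\epsilon$ changes. A recurrent network reuses one layer, so one may hope to keep its size fixed and pay for accuracy only with running time. Unconstrained networks do this by reading instructions from the digits of a real number. However, the maps that extract digits oscillate, whereas every unit of an ICRNN is a convex and nondecreasing function of the previous state. In particular, no unit can be subtracted from another.

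In this paper we overcome this obstacle and exchange the quantifiers in the theorem of \cite{chen}: \emph{a single ICRNN with $d+O(1)$ units works for every $f$ and every $\epsilon$.} The number of parameters that depend on the target falls from order $\epsilon^{-d/2}$ to two. When the weights are tuned to the accuracy, the running time is $O(\epsilon^{-d/2})$, the same order as evaluating the stored list. Lower bounds show that this time is optimal up to a constant factor, the number of units up to an additive constant, and the number of adjustable initial values exactly.

\subsection{Related Work}
Our starting point is \cite{chen}, and we keep its way of computing a running maximum with one ReLU per step; see also Hanin \cite{hanin}. The bound $O(\epsilon^{-d/2})$ on the number of affine pieces goes back to Dudley \cite{dudley} and Bronshtein and Ivanov \cite{bi}. Among recent results on ICNNs, Park and Kim \cite{park} give approximation rates in Sobolev norms, and Bakaev et al.\ \cite{bakaev} prove depth lower bounds for exact representation. In all approximation theorems for input convex networks that we know of, the number of parameters grows with the accuracy.

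The closest results concern networks without sign constraints. Zhang, Lu and Zhao \cite{zlz} approximate Lipschitz functions with error $O(T^{-1/d})$ by composing a ReLU block of fixed size $T$ times. Abadie, Hutter and B\"olcskei \cite{abadie} approximate continuous functions by running recurrent networks for longer. These constructions do not enforce convexity. Storing a word in a Cantor set is a device used by Siegelmann and Sontag \cite{ss}. Digit extraction in piecewise linear networks appears in \cite{bmm}, and Yarotsky \cite{yarotsky} combined it with incremental coding of the target and with VC dimension bounds to get optimal rates. We follow that general plan.

Two classical results are close in spirit. Smale \cite{smale} showed that competitive differential equations can carry arbitrary dynamics on an invariant hypersurface. Grz\k{a}\'slewicz \cite{grz} found a convex set in $\R^{d+2}$ whose sections include all closed convex subsets of the unit ball of $\R^d$. Our covering argument adapts the Macbeath region technique \cite{elr} and uses Minty's parametrization \cite{minty}. The new ingredients are a digit extractor with nonnegative weights (Lemma~\ref{lem:gen}), and a description of a convex function that has optimal length and that an ICRNN can execute (Lemma~\ref{lem:walk}).

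\section{Input convex recurrent networks with a constant input}
Let $\sigma(u)=\max\{u,0\}$, applied coordinatewise. A recurrent ReLU network with $N$ hidden units and constant input $x\in\R^d$ is
\begin{equation}\label{eq:rnn}
z_{t+1}=\sigma(Wz_t+Ux+b),\qquad y_t=v^Tz_t+\ell_{\rm out}(x),
\end{equation}
where $\ell_{\rm out}$ is affine and the initial state $z_0\in\R^N$ does not depend on $x$. We call it an \emph{ICRNN} if $W$ and $v$ are entrywise nonnegative. As in \cite{chen}, the weights on the input also become nonnegative when $x$ is expanded to $(x,-x)$. Unrolling \eqref{eq:rnn} for $T$ steps gives a feedforward ICNN with shared weights.

\begin{proposition}[cf.\ \cite{amos,chen}]\label{prop:convex}
In an ICRNN, $y_t$ is a jointly convex function of $(x,z_0)$.
\end{proposition}
This follows by induction on $t$, since nonnegative combinations and composition with $\sigma$ preserve convexity. We also use the running maximum from \cite{chen}. For any functions $\ell_0,\ell_1,\dots$, induction gives
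\begin{equation}\label{eq:max}
s_0=0,\quad s_{t+1}=\sigma(s_t+\ell_t-\ell_{t+1})
\qquad\Longrightarrow\qquad s_t=\max_{i\le t}\ell_i-\ell_t .
\end{equation}
One unit therefore suffices to take the maximum. The task is to produce the increments $\ell_t-\ell_{t+1}$ inside the network.

\section{Representation power and efficiency of ICRNN}
\subsection{Representation power of a fixed network}
\begin{definition}
Let $\Omega=[0,1]^d$, and let $\|\cdot\|$ be the supremum norm on $\Omega$. The class $\F_d$ consists of the convex functions $\Omega\to[0,1]$ that are $1$-Lipschitz for the Euclidean norm $|\cdot|$. A \emph{two-parameter ICRNN} is an ICRNN in which all weights, all biases and all but two coordinates of $z_0$ are fixed. The two remaining coordinates are its \emph{parameters}.
\end{definition}

\begin{theorem}[Representation power of one ICRNN]\label{thm:power}
Let $d\ge1$.
\begin{enumerate}
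\item There is a two-parameter ICRNN with $d+15$ hidden units and rational weights that has the following property. For every $B\geq1$ and every convex $B$-Lipschitz $f:\Omega\to[0,B]$, some choice of the parameters gives
\[
\|y_T-f\|\le C(d,B)\Big(\frac{\log T}{T}\Big)^{2/d}\qquad\text{for all }T=2,4,8,\dots
\]
For every continuous convex $f:\Omega\to[0,\infty)$, some choice gives $\|y_{2^k}-f\|\to0$.
\item For every $T\ge1$ there is a two-parameter ICRNN with $d+22$ hidden units such that, for every $f\in\F_d$, some choice of the parameters gives
\[
\|y_T-f\|\le C(d)\,T^{-2/d}.
\]
\end{enumerate}
\end{theorem}

A Lipschitz convex function on a compact convex set has a Lipschitz convex extension to $\R^d$. So, after rescaling the input and the output, either part implies Theorem~1 of \cite{chen}.

The proof rests on two lemmas. Call a quantity a \emph{readout} of a group of units if it is a fixed affine function of their current values, with nonnegative weights. A readout may be fed to any unit of an ICRNN.

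\begin{lemma}[Word generator]\label{lem:gen}
For each integer $q\ge2$ there is $C_q\ge1$ such that, for every integer $G\ge C_q$, there is a recurrent ReLU network with $2q$ units, no input, integer biases and nonnegative integer weights with the following property. For every finite or infinite word $a_0a_1\dots$ over $\{0,\dots,q-1\}$ there are an initial state in $[0,C_q]^{2q}$ and numbers $r_{-1},r_0,r_1,\ldots\in[0,C_q/G]$ such that:
\begin{enumerate}
\item For every table $\varphi:\{0,\dots,q-1\}\to\R$ and every $M\ge2\max|\varphi|$, both
\[
\varphi(a_t)+Mr_t\qquad\text{and}\qquad\varphi(a_t)+M(r_t-r_{t-1})
\]
are readouts of the state at time $t$, with coefficients independent of $t$ and of the word.
\item Among words of a given finite length, $r_t$ depends only on the letters after $a_t$.
\item If $a_0=0$, the initial state vanishes outside two fixed coordinates.
\end{enumerate}
\end{lemma}

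For the second lemma, fix $0<\delta\le1$. Consider pairs $(\xi,\ell)$, where $\xi\in\delta\Z^d$ is called the anchor and $\ell$ is an affine function. A \emph{move} is one of the following operations:
\begin{itemize}
\item an \emph{anchor move}, which changes one coordinate of $\xi$ by $\pm\delta$;
\item a \emph{shift}, which adds $\pm\delta$ or $\pm\delta^2$ to $\ell$;
\item a \emph{tilt}, which adds $\pm\theta\delta(x_i-\xi_i)$ to $\ell$, where $1\le i\le d$ and $\theta\in\{1,\sqrt2\}$.
\end{itemize}

\begin{lemma}[Short walks]\label{lem:walk}
For every $f\in\F_d$ there is a sequence of $O(\delta^{-d})$ moves, starting at $(0,0)$, with the following properties. The anchor stays in a ball of radius $O(1)$, the last affine function has norm $O(\delta^2)$, and the maximum of all the affine functions visited is within $O(\delta^2)$ of $f$ on $\Omega$. The constants depend only on $d$.
\end{lemma}

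\begin{proof}[Sketch of proof for Theorem~\ref{thm:power}]
The two parameters store a word, which the generator of Lemma~\ref{lem:gen} plays back. A ring of $d+1$ units presents the coordinates of $x$ in turn. The letters open and close gates, and so assemble affine increments for the recursion \eqref{eq:max}. For part 2 the word lists the moves of Lemma~\ref{lem:walk}, and a large gain $G$ makes the disturbances $r_t$ negligible. For part 1 the gain is fixed, so the disturbances do not tend to zero. They depend only on later letters, however, and we cancel them by writing the word backwards in time. Appendix~A illustrates the main idea, and Appendix~B contains the full proof.
\end{proof}

\subsection{ICRNN vs.\ unconstrained recurrent networks}
One might expect that negative weights, or weights fitted to the target, would allow much smaller or faster networks. The next theorem shows that they do not.

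\begin{theorem}[Optimality of the representation]\label{thm:lower}
Let $d,N,T\ge1$.
\begin{enumerate}
\item There is $f\in\F_d$ such that every network \eqref{eq:rnn} with $N$ units, arbitrary real weights and arbitrary initial state satisfies
$\|y_T-f\|\ge c(d)\big((N+d)^4\,T\big)^{-2/d}$, where $c(d)>0$.
\item If $N<d$, every such network has error at least $1/(16d)$ on the function $|x|^2/(2d)\in\F_d$.
\item For every ICRNN and every line of initial states there is $f\in\F_d$ such that $\|y_T-f\|\ge1/(36d)$ for all initial states on the line.
\end{enumerate}
\end{theorem}
Appendix~C proves this by standard arguments. Together, the two theorems show that for each fixed $N\ge d+22$ the best worst-case error on $\F_d$ after $T$ steps is $\Theta(T^{-2/d})$, with or without the sign constraints.

\section{Summary and Discussion}
We have shown that an input convex network does not have to grow in order to be universal. One recurrent layer with $d+O(1)$ units suffices, and the target enters through two numbers.

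The result concerns representation, and it does not supply a training method. The generator is unstable, so the two parameters must be stored with high precision. This is unavoidable: Appendix~C exhibits $2^{c\epsilon^{-d/2}}$ functions in $\F_d$ at mutual distance greater than $2\epsilon$, so any description to accuracy $\epsilon$ needs order $\epsilon^{-d/2}$ bits. Rounding the parameters can destroy accuracy, but never convexity. Accuracy is guaranteed only at the times stated in Theorem~\ref{thm:power}. We have not optimized the constants $15$ and $22$, and we do not know whether the logarithm in part 1 can be removed when the weights are independent of $T$.

\section*{Appendix}
\subsection*{Appendix A. Toy Example}
Suppose that some unit will take the values $h_0,h_1,\ldots\in[0,1]$, independently of $x$, and that another unit needs $1-h_t$. A negative weight is not allowed. Instead, for a gain $G>1$, add the unit
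\[
n_{t+1}=\sigma\big(G(n_t+h_t-1)\big),\qquad n_0=\sum_{j\ge0}G^{-j}(1-h_j).
\]
Its weights are positive, and induction gives $n_t=\sum_{j\ge0}G^{-j}(1-h_{t+j})$. This is within $1/(G-1)$ of $1-h_t$. The subtraction has thus been carried out in advance, in the initial state. Lemma~\ref{lem:gen} closes the loop by feeding $n_t$ back into the units that produce $h_t$.

\subsection*{Appendix B. Proof of Theorem~\ref{thm:power}}
Implied constants depend only on $d$, except in B.6, where they may also depend on $B$.

\subsubsection*{B.1 Proof of Lemma~\ref{lem:gen}}
Put $I_a=[2a,2a+1]$ for $0\le a<q$, and $\kappa=q(2q-1)$. The units are $h^0,\dots,h^{2q-2}$ and $n$. The \emph{residual} of a state is
\[
r=n+\sum_jh^j-\kappa .
\]
A continuous function $\psi$ on $[0,2q-1]$ that is affine between consecutive integers can be written as $\psi(u)=\psi(0)+\sum_{j=0}^{2q-2}c_j\sigma(u-j)$. If $M\ge\max|c_j|$, then
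\[
[\psi]_M=\psi(0)+\sum_jc_jh^j+Mr
\]
is a readout. It equals $\psi(u)+Mr$ whenever $u\in[0,2q-1]$ and $h^j=\sigma(u-j)$ for all $j$.

Let $S$ be the function of this kind with $S(u)=2q(u-2a)-1$ on $I_a$. It maps each $I_a$ onto $[-1,2q-1]$, and its coefficients $c_j$ are integers. Let $M_0\ge1$ be the largest of their absolute values, and put $C_q=M_0(\kappa+1)$. The network is
\[
h^j_{t+1}=\sigma\big([S]_{M_0}-j\big),\qquad n_{t+1}=\sigma(Gr),
\]
where the right-hand sides are evaluated at the state at time $t$. All weights are nonnegative integers.

Given $a_0\dots a_T$, set $u_{T+1}=n_{T+1}=0$. For $t=T,\dots,0$ define
\[
r_t=\frac{n_{t+1}}G,\qquad
u_t=2a_t+\frac{u_{t+1}-M_0r_t+1}{2q},\qquad
h^j_t=\sigma(u_t-j),\qquad
n_t=\kappa-\sum_jh^j_t+r_t .
\]
Suppose that $u_{t+1}\in[0,2q-1]$ and $n_{t+1}\in[0,\kappa+1]$. Then $0\le M_0r_t\le1$, so $u_t\in I_{a_t}$. Also $0\le\sum_jh^j_t\le\kappa$, so $n_t\in[0,\kappa+1]$. These bounds therefore hold for all $t$. The state $(h_t,n_t)$ has residual $r_t$, and
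\[
S(u_t)+M_0r_t=u_{t+1},\qquad Gr_t=n_{t+1}.
\]
Hence these states form a forward trajectory of the network. Put $r_{-1}=n_0/G$. Property 2 is clear from the recursion. If $a_0=0$, then $u_0\le1$, so only $h^0_0$ and $n_0$ can be nonzero. This is property 3.

For an infinite word, take a limit point of the initial states of its prefixes. For each $t$, the conditions
\[
h^0_t\in I_{a_t},\qquad h_t^j=\sigma(h_t^0-j),\qquad 0\le n_t\le\kappa+1,\qquad n_{t+1}=Gr_t
\]
define a closed set of initial states, so they hold in the limit.

Finally, extend a table $\varphi$ to be constant on each $I_a$ and affine on the gaps. Its coefficients satisfy $|c_j|\le2\max|\varphi|$, so $[\varphi]_M=\varphi(a_t)+Mr_t$ is a readout. Subtracting $Mr_{t-1}=Mn_t/G$ changes the weight on $n$ from $M$ to $M(1-1/G)\ge0$. This proves property 1. \qed

\subsubsection*{B.2 A covering lemma}
Where $f$ is nearly flat, the slope of an affine piece must be specified to much better accuracy than $\delta$. We show that the total cost of this extra accuracy is small.

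Extend $f\in\F_d$ to a convex $1$-Lipschitz function on $\R^d$ by $x\mapsto\min_{y\in\Omega}(f(y)+|x-y|)$. Put $F=f+\delta^2|x|^2/2$, so that $\|F-f\|=O(\delta^2)$. The convex conjugate $F^*$ is finite everywhere. Write
\[
m_p(x)=\ip px-F^*(p),\qquad\Gamma(x,p)=F(x)-m_p(x)\ge0 .
\]
Expanding the definitions gives
\begin{equation}\label{eq:four}
\Gamma(x,p')+\Gamma(x',p)=\Gamma(x,p)+\Gamma(x',p')+\ip{x-x'}{p-p'} .
\end{equation}

\begin{lemma}\label{lem:cover}
There are finitely many points $x^k\in\Omega$, slopes $p^k$ with $|p^k|=O(1)$, and tolerances $\rho_k\in(0,\delta]$ such that
\[
\sum_k\delta/\rho_k=O(\delta^{-d}),
\]
and such that any slopes $\tilde p^k$ with $|\tilde p^k-p^k|\le\rho_k$ satisfy
\[
\Gamma(x^k,\tilde p^k)\le\delta^2,\qquad F-80\delta^2\le\max_km_{\tilde p^k}\le F\quad\text{on }\Omega .
\]
\end{lemma}

\begin{proof}
For $x\in\Omega$ let $P_x=\{p:\Gamma(x,p)\le\delta^2\}$, the $\delta^2$-subdifferential of $F$ at $x$. Its support function is \cite[Section 23]{rock}
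\begin{equation}\label{eq:support}
\max_{p\in P_x}\ip pe=\inf_{t>0}\frac{F(x+te)-F(x)+\delta^2}{t}.
\end{equation}
Taking $t=1$ shows that $P_x$ lies in a ball of radius $O(1)$ about the origin. Fix $\bar p\in\partial F(x)$. Strong convexity gives $\Gamma(x,p)\le|p-\bar p|^2/(2\delta^2)$, so $P_x$ contains a ball of radius $\delta^2$.

Let $\omega_x\ge2\delta^2$ be the minimal width of $P_x$, attained in a unit direction $e$, and let $p_x$ be the centroid of $P_x$. The distance from the centroid of a convex body in $\R^d$ to a supporting hyperplane is at least $1/(d+1)$ times the width in that direction \cite{bf}. Hence $P_x$ contains the ball about $p_x$ of radius
\[
\rho_x=\min\{\delta,\ \omega_x/(d+1)\}.
\]

We first show that $F$ is almost affine on a segment through $x$. By \eqref{eq:support},
\[
\omega_x=\inf_{t>0}\frac{\Gamma(x+te,\bar p)+\delta^2}{t}+\inf_{t>0}\frac{\Gamma(x-te,\bar p)+\delta^2}{t}.
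\]
So there are $t_\pm>0$ with $\Gamma(x\pm t_\pm e,\bar p)+\delta^2\le2\omega_xt_\pm$. Put $l_x=\delta^2/(2\omega_x)\le1/4$. Then $t_\pm\ge l_x$. Since $\Gamma(\cdot,\bar p)$ is convex and vanishes at $x$, we get $\Gamma(\cdot,\bar p)\le2\omega_xl_x=\delta^2$ on the segment $J_x=[x-l_xe,x+l_xe]$.

Let $J'_x$ be the middle half of $J_x$. For any slope $p$, the affine function $m_{\bar p}-m_p+\delta^2$ lies between $\Gamma(\cdot,p)$ and $\Gamma(\cdot,p)+\delta^2$ on $J_x$. A nonnegative affine function on $J_x$ is at most four times its value at any point of $J_x'$. Therefore
\begin{equation}\label{eq:harnack}
\Gamma(y',p)\le4\Gamma(y,p)+4\delta^2\qquad(y\in J'_x,\ y'\in J_x,\ p\in\R^d).
\end{equation}
In particular, $\Gamma(y',p)\le8\delta^2$ for $y'\in J_x$ and $p\in P_x$.

Let $Z_x$ be the closed $\delta$-neighborhood of the segment $J'_x+p_x$. These sets lie in a common ball of radius $O(1)$. Since $\delta/\rho_x\le1+2(d+1)l_x/\delta$, there are $c,c'>0$ depending only on $d$ with
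\[
\operatorname{vol}Z_x\ge c\,(\delta^d+l_x\delta^{d-1})\ge c'\,\delta^d\cdot\delta/\rho_x .
\]
Choose a maximal family of points $x^k$ whose sets $Z_{x^k}$ are pairwise disjoint. Put $p^k=p_{x^k}$ and $\rho_k=\rho_{x^k}$. Comparing volumes shows that the family is finite and gives the bound on $\sum_k\delta/\rho_k$. Each $\tilde p^k$ lies in $P_{x^k}$, so $\Gamma(x^k,\tilde p^k)\le\delta^2$.

Let $x\in\Omega$. By maximality, $Z_x$ meets some $Z_{x^k}$. So there are $y\in J'_x$ and $y^k\in J'_{x^k}$ with $|(y-y^k)+(p_x-\tilde p^k)|\le3\delta$. Using \eqref{eq:four} and $\ip ab\le|a+b|^2/4$,
\[
\Gamma(y,\tilde p^k)\le\Gamma(y,p_x)+\Gamma(y^k,\tilde p^k)+\tfrac94\delta^2\le19\delta^2 .
\]
Now \eqref{eq:harnack} gives $\Gamma(x,\tilde p^k)\le80\delta^2$.
\end{proof}

\subsubsection*{B.3 Proof of Lemma~\ref{lem:walk}}
\emph{Tilts.} Let $\tau\in\R$ and $0<\eta\le1$. The denominators $1,2,5,12,\dots$ of the continued fraction convergents of $\sqrt2$ grow by factors at most $3$. So there is a reduced fraction $a/b$ with $2/\eta\le b\le6/\eta$ and $|\sqrt2-a/b|<b^{-2}$. For $0\le j<b$, the numbers $ja/b$ run through all multiples of $1/b$ modulo $1$, and $|j\sqrt2-ja/b|<1/b$. Hence $\tau$ is within $\eta$ of a sum of $O(|\tau|+1/\eta)$ terms from $\{\pm1,\pm\sqrt2\}$.

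These terms can be ordered so that all partial sums are $O(|\tau|+1)$. Indeed, while both signs remain, take a negative term if the partial sum is positive, and a positive term otherwise. Applying this to each coordinate, we obtain the following fact.
\begin{quote}
$(*)$ For $0<\rho\le\delta$, the slope of $\ell$ can be changed by any vector $\Delta$, up to an error of length at most $\rho$, with $O(|\Delta|/\delta+\delta/\rho)$ tilts. Meanwhile the slope stays within $O(|\Delta|+\delta)$ of its starting value.
\end{quote}

\emph{Stations.} Call the triples $(x^k,p^k,\rho_k)$ of Lemma~\ref{lem:cover} \emph{marked stations}. Take a cube of side $O(1)$ containing the unit balls about all the points $x^k+p^k$. For each point $\zeta$ of $\delta\Z^d$ in this cube, add an unmarked station $(x,p,\delta)$, where $x$ minimizes $F(x)+|x-\zeta|^2/2$ and $p=\zeta-x$. Then $p\in\partial F(x)$, so $\Gamma(x,p)=0$.

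List the unmarked stations along a path that visits each grid point once and moves between adjacent grid points. Insert each marked station after a grid point nearest to $x^k+p^k$ and before the next grid point. Renumber the whole list as $(x^j,p^j,\rho_j)$, $j=1,2,\dots$ We still have $\sum_j\delta/\rho_j=O(\delta^{-d})$.

All stations satisfy $\Gamma(x^j,p^j)\le\delta^2$. By \eqref{eq:four}, any two of them satisfy $\ip{x-x'}{p-p'}\ge-2\delta^2$, and so
\[
|x-x'|^2+|p-p'|^2\le|(x+p)-(x'+p')|^2+4\delta^2 .
\]
Thus all $x^j$ and $p^j$ are $O(1)$, and consecutive ones differ by $O(\delta)$. Using \eqref{eq:four} again gives $\Gamma(x^{j+1},p^j)=O(\delta^2)$. Hence
\begin{equation}\label{eq:taylor}
F(x^{j+1})=F(x^j)+\ip{p^j}{x^{j+1}-x^j}+O(\delta^2).
\end{equation}

\emph{The walk.} Let $h=C_1\delta$, where the positive integer $C_1$ is fixed below. Say that the walk is \emph{at station $j$} if
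\[
|\xi-x^j|\le\sqrt d\,\delta,\qquad|\nabla\ell-p^j|\le\rho_j,\qquad|\ell(x^j)+h-F(x^j)|\le\delta^2 .
\]
By \eqref{eq:taylor}, we then have $\ell(x^{j+1})+h=F(x^{j+1})+O(\delta^2)$. To reach station $j+1$, first make $O(1)$ anchor moves. Next, correct the slope with $O(\delta/\rho_{j+1})$ tilts, using $(*)$. At every stage the accumulated change of slope is $O(\delta)$, and the anchor is within $O(\delta)$ of $x^j$ and $x^{j+1}$. So the values of $\ell$ at these two points change by $O(\delta^2)$. Finally, $O(1)$ shifts by $\pm\delta^2$ restore the third condition.

At station $j$ and throughout this leg, $\ell+h$ has slope $p^j+O(\delta)$, and its value at $x^j$ is $m_{p^j}(x^j)+O(\delta^2)$. Therefore $\ell+h\le F+O(\delta)$ on $\Omega$, with a constant that does not depend on $C_1$. Fix $C_1$ so large that $\ell\le F$ on $\Omega$ at all stations and during all these legs.

At each marked station, make $C_1$ shifts by $+\delta$ and then $C_1$ shifts by $-\delta$. Let $\tilde p$ be the current slope. Since $\Gamma(x^j,\tilde p)\le\delta^2$, the highest function visited in this excursion differs from $m_{\tilde p}$ by at most $2\delta^2$.

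It remains to begin and to end the walk. From $(0,0)$, lower $\ell$ by a large constant, move the anchor close to $x^1$, tilt to within $\rho_1$ of $p^1$, and raise $\ell$ until the walk is at station $1$. The raising uses shifts by $\delta$, followed by $O(1/\delta)$ shifts by $\delta^2$. This takes $O(1/\delta+\delta/\rho_1)$ moves. If the constant is large enough, then $\ell\le F$ on $\Omega$ throughout, because $F\ge0$ there. After the last station, lower $\ell$ by a large constant, tilt until $|\nabla\ell|\le\delta^2$, and raise until $|\ell(0)|\le\delta^2$. This takes $O(1/\delta)$ moves and ends with $\|\ell\|=O(\delta^2)$.

The total number of moves is $O(1/\delta+\sum_j\delta/\rho_j)=O(\delta^{-d})$. Every function visited is at most $F+O(\delta^2)$ on $\Omega$. By Lemma~\ref{lem:cover}, their maximum is at least $F-82\delta^2$ there. \qed

\subsubsection*{B.4 The ring}
Both networks read the input through the same component. Let $w_0,\dots,w_d$ be affine functions of $x$, let $\Lambda>0$, and let $e_t$ be a control signal. With the index $i$ taken modulo $d+1$, define $d+1$ units by
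\[
c^i_0=\Lambda,\qquad c^i_{t+1}=\sigma\big(c^{i+1}_t+w_{i+1}(x)-w_i(x)+\mathbf 1_{\{i=d\}}e_t\big).
\]
As long as no argument of $\sigma$ is negative, induction on $t$ gives
\[
c^i_t=\Lambda+w_{i+t}(x)-w_i(x)+\sum_{t'<t,\ t'\equiv i+t}e_{t'} .
\]
Other units may therefore use, with any nonnegative weight, the quantity
\begin{equation}\label{eq:head}
H_t=c^0_t+w_0(x)-\Lambda=w_t(x)+\sum_{t'<t,\ t'\equiv t}e_{t'} .
\end{equation}

\subsubsection*{B.5 Proof of part 2}
Fix $0<\delta\le1$. Use the ring with $w_i=x_i$ for $1\le i\le d$ and $w_0=-\sum_ix_i$. Add two gates and a main unit, all starting at zero:
\[
g^\theta_{t+1}=\sigma\big(\theta H_t+\Lambda\chi^\theta_t\big)\quad(\theta=1,\sqrt2),\qquad
s_{t+1}=\sigma\big(s_t+\delta g^1_t+\delta g^{\sqrt2}_t+e'_t\big),\qquad y_t=s_t .
\]
The controls $e_t,e'_t,\chi^1_t,\chi^{\sqrt2}_t$ are set by a letter from an alphabet of size nine. The idle letter $0$ gives $e=e'=0$ and $\chi^1=\chi^{\sqrt2}=-1$. Each other letter alters exactly one control: two give $e=\pm\delta$, four give $e'=\pm\delta$ or $\pm\delta^2$, and two open a gate by setting $\chi^\theta=1$.

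Assume for now that the controls are exact. Define $\ell_0=0$ and $\ell_{t+1}=\ell_t-\delta g^1_t-\delta g^{\sqrt2}_t-e'_t$, so that \eqref{eq:max} applies. We carry out the walk of Lemma~\ref{lem:walk}, maintaining $H_t=w_t(x-\xi)$ between moves. The anchors are bounded. So we can fix an integer $\Lambda=O(1)$ such that, for $x\in\Omega$, no argument of $\sigma$ in the ring is negative and $\sqrt2|H_t|\le\Lambda$. A closed gate then outputs $0$, and an open gate outputs $\theta H_t+\Lambda$. The moves are implemented as follows.
\begin{itemize}
\item A shift is one letter.
\item To change $\xi_i$ by $\pm\delta$, use $e_t=\mp\delta$ at a time $t\equiv i$ and $e_t=\pm\delta$ at a time $t\equiv0$.
\item To subtract $\theta\delta\,w_i(x-\xi)$ from $\ell$, open gate $\theta$ at a time $t\equiv i$, idle for one step, and then raise $\ell$ by $\Lambda$ shifts of size $\delta$.
\item To add $\theta\delta\,w_i(x-\xi)$, use $w_i=-\sum_{j\ne i}w_j$. Open gate $\theta$ once for each of the $d$ residues $j\ne i$, idle for one step, and then raise $\ell$ by $d\Lambda$ shifts of size $\delta$.
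\end{itemize}
Each move takes $O(1)$ steps. During a tilt, $\ell_t(x)$ first decreases and then increases for each $x\in\Omega$. So the intermediate functions do not affect the running maximum.

Choose $\delta=CT^{-1/d}$, with $C=C(d)$ so large that one idle letter followed by the whole walk fits into $T$ steps. Pad the word with idle letters. (If this $\delta$ exceeds $1$, then $T=O(1)$ and the zero output suffices.) By \eqref{eq:max} and Lemma~\ref{lem:walk},
\[
\|y_T-f\|=O(\delta^2)=O(T^{-2/d}).
\]

Now replace the exact controls by readouts $\varphi(a_t)+Mr_t$ of the generator with $q=9$ and $M=2\Lambda$. Each control changes by at most $\eta=MC_9/G$. Since $\sigma$ is $1$-Lipschitz, up to time $T$ the ring units change by at most $T\eta$, the gates by at most $(2T+1)\eta$, and the main unit by at most $7T^2\eta$. A gain $G=O(T^4)$ makes the last quantity at most $T^{-2}$.

The network has $(d+1)+3+18=d+22$ units, and its weights do not depend on $f$. By Lemma~\ref{lem:gen}(3), only two initial values do. \qed

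\subsubsection*{B.6 Proof of part 1}
Put $D=d+1$ and $\lambda=1-1/(4D)$, so that $\lambda^D\ge3/4$. Use the ring with $w_0=1$, $w_i=x_i$, $\Lambda=1$ and $e_t=0$. Then $H_t=w_t(x)\in[0,1]$ on $\Omega$. Coefficients of affine functions refer to the basis $w_0,\dots,w_d$.

\emph{Step 1: loading an affine function.} Take a \emph{data generator} with $q=2$, and denote its letters by $\beta_t\in\{0,1\}$. Fix its gain so that $2\beta_t-2+\eta_t$ is a readout, where $\eta_t=4r_t\in[0,1-\lambda]$. Add two units starting at zero:
\[
g_{t+1}=\sigma(H_t+2\beta_t-2+\eta_t)=\beta_t(w_t+\eta_t),\qquad R_{t+1}=\sigma(\lambda R_t+g_t).
\]
On $\Omega$ we then have
\begin{equation}\label{eq:R}
R_\tau=\sum_{t=0}^{\tau-2}\lambda^{\tau-2-t}\beta_t(w_t+\eta_t),\qquad0\le R_\tau\le8D .
\end{equation}
Let $E$ be an affine function with all coefficients in $[1,3]$, and let $1\le m<\tau$. Suppose that the letters of a finite data word have been fixed from time $\tau-1$ on. We claim that $\beta_{\tau-2},\dots,\beta_{\tau-1-m}$ can be chosen so that, whatever the earlier letters are,
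\begin{equation}\label{eq:load}
\|R_\tau-E\|\le8D\lambda^m .
\end{equation}

Start with $E_{\tau-2}=E$. Given $E_t$, put $\beta_t=1$ if the coefficient of $w_t$ in $E_t$ is at least $2$, and $\beta_t=0$ otherwise. Then set
\[
E_{t-1}=\big(E_t-\beta_t(w_t+\eta_t)\big)/\lambda .
\]
This is well defined because, by Lemma~\ref{lem:gen}(2), $\eta_t$ depends only on letters that have already been chosen.

All coefficients stay at least $1$, because $(1-\eta_t)/\lambda\ge1$. They also stay at most $4$. Indeed, a coefficient that is at most $3$ is divided by $\lambda$ at most $D$ times before it is next examined. It is then at most $4$, and the rule for $\beta_t$ leaves it at most $3$ before the next division. Hence $0\le E_t\le4D$ on $\Omega$. Unwinding the recursion and comparing with \eqref{eq:R} gives
\[
R_\tau-E=\lambda^m(R_{\tau-m}-E_{\tau-2-m}),
\]
which proves \eqref{eq:load}.

\emph{Step 2: the clock.} For $T=2,4,8,\dots$, let $m_T=O(\log T)$ be the least integer with $8D\lambda^{m_T}\le T^{-3}$. In the \emph{block} of times $(T/2,T]$ place
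\[
K_T=\Big\lfloor\frac{T}{2(m_T+4)}\Big\rfloor
\]
disjoint windows of the form $[\tau-1-m_T,\ \tau+2]$. Call the times $\tau$ \emph{pulses}, and list the pulses of all blocks as $\tau_1<\tau_2<\cdots$.

Take a \emph{clock generator} with $q=3$. Its infinite word has the letter $1$ at the times $\tau_j$, the letter $2$ at the times $\tau_j+1$, and $0$ elsewhere. This word and its initial state are fixed once and for all. Let $r'_t$ be the numbers given by Lemma~\ref{lem:gen}, and fix the gain so that $\eta'_t=18Dr'_t\in[0,1/8]$. Put $\gamma_t=-\eta'_{t-1}$. Let $\chi_t=1$ at the pulses and $\chi_t=-1$ otherwise. Let $\pi_t=1$ at the times $\tau_j+1$ and $\pi_t=0$ otherwise.

Using the two kinds of readout in Lemma~\ref{lem:gen}(1), add two more units starting at zero, and the output:
\begin{align*}
g'_{t+1}&=\sigma\Big(R_t-2\sum_{i=0}^dw_i+9D\chi_t+\eta'_t\Big),\\
s_{t+1}&=\sigma\big(s_t+g'_t-9D\pi_t+\gamma_t-\gamma_{t+1}\big),\qquad y_t=s_t-2 .
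\end{align*}
The network is now complete. It is an ICRNN with rational weights. It has $d+1$ ring units, $4+6$ generator units, and the units $g,R,g',s$, which makes $d+15$ in all.

\emph{Step 3: what the network computes.} By \eqref{eq:R}, $g'_t$ vanishes on $\Omega$ unless $t=\tau_j+1$ for some $j$. At that time it equals $A_j+9D$, where
\[
A_j=R_{\tau_j}-2\sum_iw_i+\eta'_{\tau_j}.
\]
So \eqref{eq:max} applies with $\ell_t=\gamma_t-\sum_{j:\,\tau_j+2\le t}A_j$.

Define the time intervals $\mathcal J_0=[0,\tau_1+1]$ and $\mathcal J_j=[\tau_j+2,\tau_{j+1}+1]$, and let $\mu_j=\max_{t\in\mathcal J_j}\gamma_t$. The largest $\ell_t$ with $t\in\mathcal J_j$ is $L_j=\mu_j-\sum_{i\le j}A_i$. Put $V_j=\max_{i\le j}L_i-L_j$. Then $V_0=0$ and
\[
V_j=\sigma(V_{j-1}+A_j+\mu_{j-1}-\mu_j).
\]
For $t\in\mathcal J_j$, \eqref{eq:max} gives
\begin{equation}\label{eq:read}
0\le s_t\le V_j+\mu_j-\gamma_t,\quad\text{with equality on the right wherever }V_j>0 .
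\end{equation}
The equality holds because, where $V_j>0$, the running maximum is attained before the interval $\mathcal J_j$.

Now prescribe, for each pulse in the first finitely many blocks, an affine function $\alpha_j$ with coefficients in $[-1/2,1/2]$. The function
\[
E=\alpha_j+2\sum_iw_i-\eta'_{\tau_j}-\mu_{j-1}+\mu_j
\]
has coefficients in $[1,3]$, and it does not depend on the data word. Write a finite data word backwards. In the window of $\tau_j$ use Step 1 with this $E$ and $m=m_T$, and put $\beta_t=0$ at all other times, including $t=0$. For a pulse $\tau_j$ in the block $(T/2,T]$ we obtain
\begin{equation}\label{eq:V}
V_j=\sigma(V_{j-1}+\alpha_j+\varepsilon_j),\qquad\|\varepsilon_j\|\le T^{-3}.
\end{equation}
Only two initial values depend on the $\alpha_j$, and they lie in $[0,C_2]^2$.

\emph{Step 4: the program for $f$.} Let $T_0$ be a large constant depending on $d$ and $B$. In the blocks with $T<T_0$ take $\alpha_j=-1/2$. Then $V_j=0$ there, and \eqref{eq:read} gives $\|y_T-f\|\le B+2$. This is absorbed in the constant $C(d,B)$.

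Consider a block with $T\ge T_0$, and let $\tau_j$ be its last pulse. Then $T\in\mathcal J_j$. Put
\[
f_T=f+2-(\mu_j-\gamma_T),\qquad\text{so that}\qquad 15/8\le f_T\le B+2 .
\]
Assume inductively that $V\le B+3$ on entering the block. Let the first $\lceil2B\rceil+6$ functions $\alpha$ of the block equal $-1/2$. In the absence of the errors $\varepsilon$, this resets $V$ to $0$.

Lemma~\ref{lem:cover}, applied to $f/B$, gives for every large $K$ at most $K$ affine minorants of $f_T$ on $\Omega$ whose maximum is within $O(K^{-2/d})$ of $f_T$. Their coefficients are $O(1)$. Put the zero function at both ends of this list. Between consecutive entries insert $O(1)$ convex combinations of them, so that the coefficients of neighbors differ by at most $1/2$. All entries are still minorants of $f_T$.

Use the differences of the entries, each one minus the next, as the following functions $\alpha$, and fill the rest of the block with $\alpha=0$. This fits into the block with $K$ of order $K_T$, that is, of order $T/\log T$. Without the errors $\varepsilon$, \eqref{eq:max} shows that $V_j$ would be the maximum of the list. The errors in \eqref{eq:V} add up to at most $T^{-2}$ over the block, so
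\[
\|V_j-f_T\|=O\big((\log T/T)^{2/d}\big).
\]
If $T_0$ is large enough, this is at most $1$. Then $0<V_j\le B+3$, which continues the induction. By \eqref{eq:read}, $y_T-f=V_j-f_T$.

Thus, for every $k$, some parameters in $[0,C_2]^2$ satisfy the claimed bound for $T=2,4,\dots,2^k$, with a constant independent of $k$. The sets of such parameters are compact and decrease with $k$, so they have a common point. This proves the Lipschitz case.

If $f\ge0$ is only continuous and convex, put $B=\max f$. Choose functions $f^{(i)}$, $i\geq1$, with $\|f^{(i)}-f\|\le1/(2i)$, each the maximum of $0$ and finitely many affine minorants of $f$. The program above, built on the affine pieces of $f^{(i)}$, has length bounded independently of $T$. In each block use the largest $i\le T$ whose program fits, and use $\alpha=-1/2$ throughout if none fits. Then $i\to\infty$ as $T\to\infty$, and $\|y_T-f\|\le1/(2i)+T^{-2}$. The same compactness argument completes the proof. \qed

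\subsection*{Appendix C. Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $Q(x)=|x|^2/(2d)$. For an integer $m\ge1$ let $X=\{1/m,2/m,\dots,1\}^d$. For $S\subseteq X$ put
\[
f_S(x)=\max_{u\in S\cup\{0\}}\big(Q(x)-Q(x-u)\big).
\]
This is a maximum of tangent planes of $Q$, one of which is zero, so $f_S\in\F_d$. For $u\in S$ we have $f_S(u)=Q(u)$. For $u\in X\setminus S$ we have $f_S(u)\le Q(u)-1/(2dm^2)$. Consequently,
\begin{equation}\label{eq:shatter}
\|y_T-f_S\|<\frac1{4dm^2}\quad\Longrightarrow\quad S=\Big\{u\in X:\ y_T(u)>Q(u)-\frac1{4dm^2}\Big\}.
\end{equation}

\emph{Part 1.} We use the bound of Goldberg and Jerrum \cite{gj}, in the form of \cite[Theorem 8.4]{ab}. Suppose that a class of binary functions with $k$ real parameters is evaluated by an algorithm that uses at most $n$ operations, each an arithmetic operation on reals, a jump conditioned on a comparison, or an output. Then the class has VC dimension at most $4k(n+2)$.

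Apply this to the classifiers $(x,\vartheta)\mapsto\mathbf 1_{\{y_T(x)>\vartheta\}}$, with all weights, biases and initial values as parameters. Here $k=O((N+d)^2)$ and $n=O((N+d)^2T)$. So the VC dimension is at most $C(N+d)^4T$ for an absolute constant $C\geq1$. Let $m$ be the least integer for which $m^d$ exceeds this bound. By \eqref{eq:shatter}, some $f_S$ is at distance at least $1/(4dm^2)$ from the output of every network.

\emph{Part 2.} If $N<d$, there is a unit vector $e$ with $Ue=0$. The hidden states are constant along lines parallel to $e$, so $y_T$ is affine along them. Let $x^\circ$ be the center of $\Omega$. The points $x^\circ\pm e/2$ lie in $\Omega$, and
\[
Q(x^\circ+e/2)+Q(x^\circ-e/2)-2Q(x^\circ)=\frac1{4d}.
\]
The same expression vanishes for $y_T$. Hence $4\|y_T-Q\|\ge1/(4d)$.

\emph{Part 3.} Take $m=3$ and three distinct points of $X$. By Proposition~\ref{prop:convex}, for each of these points $u$, the initial states on the line with $y_T(u)\le Q(u)-1/(36d)$ form an interval. Each of the three conditions therefore changes its truth value at most twice along the line. So at most seven of the eight possible patterns occur. By \eqref{eq:shatter}, a missing pattern gives a function $f_S$ with $\|y_T-f_S\|\ge1/(36d)$ on the whole line.
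\end{proof}

\end{document}
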